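# How isotropic kernels classify data of unbounded dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the learning curve $\epsilon\sim p^{-\beta}$ of the hard-margin support vector classifier with a Laplace or Matérn kernel. The data are Gaussian and infinite-dimensional, with variances decaying as $j^{-a}$. (i) For every labelling of the data, the radius–margin bound decays with an exponent at most $1/3$, and this is the exact exponent of the confidence-weighted test error. It is also the exact exponent of the ordinary test error, under a deterministic condition that holds in all the cases below. (ii) The stripe, cylinder and spherical models have $\epsilon=p^{-1/3+o(1)}$, whatever the spectrum exponent $a$, the smoothness of the kernel and its bandwidth. (iii) The regularity of the boundary needed to avoid the curse of dimensionality has a sharp threshold. Every non-degenerate boundary of Gevrey order below $(a+1)/2$ has $\beta=1/3$, while each larger order contains a boundary with $\beta=0$. (iv) Half-spaces that rely on directions of small variance realize every exponent in between.

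## 1 Introduction and related works

The test error $\epsilon$ of a kernel classifier often falls as a power $p^{-\beta}$ of the number $p$ of examples, with an exponent that remains sizeable on images [2]. Paccolat, Spigler and Wyart [1] proposed an explanation. They considered the hard-margin support vector classifier (SVC), with labels separated by planes or by a sphere in $\mathbb R^d$. Scaling arguments and simulations led them to
$$\beta=\frac{d-1+\xi}{3d-3+\xi},$$
where $\xi$ describes the cusp of the kernel. This exponent tends to $1/3$ as $d\to\infty$. Two questions must be answered before it can describe high-dimensional data.

(i) *Does the value $1/3$ survive when the dimension is not small compared with $\log p$?* The formula takes $p\to\infty$ first. Its derivation uses the closeness of neighbouring support vectors, which requires a sample exponentially large in $d$. In the opposite order of limits, a replica calculation for isotropic data and a linear rule gives the exponent $2/3$ [3].

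(ii) *Which boundaries can be learned at a polynomial rate?* This question closes [1], where it is suggested that the required regularity grows with the dimension.

We address both in a model where no order of limits has to be chosen. The data have infinitely many directions, compressed progressively according to a power law.

### 1.1 Our contribution

Section 2 treats an arbitrary measurable labelling. We show that the learning curve is governed by a deterministic variational problem, which has the same decay as the classical radius–margin bound. The upper bound is short. The main result is the matching lower bound, which holds task by task and needs no symmetry or regularity of the boundary. Its proof rests on two properties of the kernel restricted to *any* set of polynomially small probability: the spectrum has no gap, and the modes of high rank are delocalized.

Section 3 proves that $\beta=1/3$ in the models of [1], and locates the regularity threshold at the Gevrey order $(a+1)/2$. In particular, an infinitely differentiable boundary that involves only two coordinates can already be too irregular. Section 4 computes the exponent of half-spaces under a source condition. All proofs are in the appendices.

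### 1.2 Related works

*Margin bounds:* Leave-one-out arguments bound the expected error by the squared norm of the solution divided by $p$ [5]. Hanneke and Kontorovich [6] obtained a sharp high-probability version. The known lower bounds of this type use specially constructed distributions [7]. Rates through regularized population losses, such as [8], are upper bounds. We know of no earlier task-by-task converse for isotropic kernels.

*Learning curves in classification:* Besides [1], the closest works are two replica calculations. Dietrich, Opper and Sompolinsky [3] found that, for $p=\alpha d$ and a nonlinear kernel learning a linear rule, the fraction of support vectors decays as $\alpha^{-1/3}$ and the error as $\alpha^{-2/3}$. Leave-one-out bounds are therefore not tight in that setting. Cui et al. [4] computed exponents under source and capacity conditions, assuming Gaussian features. Rigorous asymptotics are available for linear and random-feature models at proportional or quadratic sample size [9, 10]. An exponent $1/3$ due to a boundary layer also arises in online softmax learning [11].

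*Regression:* It is known that the high-frequency part of a kernel acts as a ridge in high dimension [3, 12], and that the tail of the spectrum sets the variance of an interpolant [13]. Both ideas guide our proofs. Kernel regression with a power-law covariance is studied in [14]. The SVC, unlike these estimators, is not linear in the labels.

## 2 Support vector classification with a power-law spectrum

### 2.1 The data and the kernel

An input is a sequence $x=(x_1,x_2,\dots)\in\ell^2$ with $x_j=\gamma_j\zeta_j$. The $\zeta_j$ are independent standard Gaussians, and
$$c\,j^{-a}\le\gamma_j^2\le C\,j^{-a},\qquad a>1 .$$
We write $\rho$ for the law of $x$. A *task* is a measurable label $y(x)=\pm1$ that is not almost surely constant.

Continuous isotropic positive-definite kernels on $\ell^2$ are mixtures of Gaussians [15]. We consider
$$K(x,x')=\int_0^\infty e^{-s|x-x'|^2}\,w(s)\,ds ,$$
where $w$ is a continuous positive probability density on $(0,\infty)$, and $w(s)\asymp s^{-1-\theta/2}$ at infinity for some $\theta>0$. This covers, at any fixed bandwidth, the Matérn kernels, for which $w\propto s^{-1-\nu}e^{-c/s}$. The Laplace kernel is the case $\nu=1/2$. The Gaussian kernel is excluded.

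### 2.2 Definition of margin SVC

A *decision function* $g$ is an element of the reproducing-kernel Hilbert space of $K$ plus a bias $b$. Its norm $\|g\|$ ignores the bias. Given independent points $x^1,\dots,x^p$ with labels $y_i=y(x^i)$, the SVC returns the function $f$ of least norm such that $y_if(x^i)\ge1$ for all $i$. If all labels agree, $f$ is that constant. The optimality conditions read
$$f=\sum_i\alpha_iy_iK(x^i,\cdot)+b,\qquad \alpha_i\ge0,\qquad \sum_i\alpha_iy_i=0,\qquad \alpha_i\big(y_if(x^i)-1\big)=0. \tag{1}$$
The test error and its confidence-weighted version are
$$\epsilon(p)=\mathbb E\,\rho(yf\le0),\qquad \tilde\epsilon(p)=\mathbb E\int_{yf\le0}(1+|f|)^2\,d\rho .$$

### 2.3 Learning curve of an arbitrary task

Define two deterministic quantities,
$$\mathcal E(p)=\inf_g\Big\{\frac{\|g\|^2}{p}+\int(1-yg)_+^2\,d\rho\Big\},\qquad \mathcal E_0(p)=\inf_g\Big\{\frac{\|g\|^2}{p}+\rho(yg<1)\Big\}.$$
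The *exponent* of a sequence $u(p)$ is $\liminf_{p\to\infty}\big(-\log u(p)/\log p\big)$. Let $\beta,\tilde\beta,\beta_*,\beta_0$ be the exponents of $\epsilon,\tilde\epsilon,\mathcal E,\mathcal E_0$.

**Theorem 1.** *For every task:*

*(i) $\tilde\beta=\beta_*\le\beta_0\le1/3$, and $\beta\ge\beta_*$.*

*(ii) If $\beta_0=\beta_*$, then*
$$\boxed{\beta=\beta_*\le 1/3 .}$$
*If moreover $\mathcal E_0(p)=p^{-\beta_*+o(1)}$, then $\epsilon(p)=p^{-\beta_*+o(1)}$.*

*Note 1:* Appendix C shows that $\beta_*$ is also the exponent of $\mathbb E\|f\|^2/p$. Theorem 1 thus says that the radius–margin bound has the right exponent.

*Note 2:* The condition in (ii) is automatic when $\beta_*=1/3$ or $\beta_0=0$. It also holds if $\mathcal E_0$ has near-minimizers with $yg\ge-p^{o(1)}$. It can only fail through rare mistakes made with diverging confidence.

**Interpretation:** Sample points are so far apart that each can be fitted individually at a cost $p^{o(1)}$. The hard margin then acts as a squared hinge loss, which explains $\mathcal E$. A function of norm $1/\Delta$ has slope at most of order $1/\Delta$, so it leaves a band of width $\Delta$ with a small margin. Balancing $1/(p\Delta^2)$ against $\Delta$ gives $1/3$, as in [1, 3].

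The issue is whether points in the band are actually misclassified. The corrections that fit $N$ training points reach test points through the kernel modes of rank about $N$. For isotropic data with $d\ll N\ll d^2$, these modes carry a vanishing share of the trace. With a power-law spectrum we show that they always carry a share $p^{-o(1)}$, whatever the shape of the band. The resulting fluctuations flip the sign of $f$ on a fraction $p^{-o(1)}$ of the band.

## 3 Stripe, cylinder and spherical models: which boundaries are learned

Let $y=\operatorname{sign}G(x_\parallel)$, where $x_\parallel=(x_1,\dots,x_{d_\parallel})$. We say that $G$ is *Gevrey of order $\tau$* if
$$|\partial^nG(v)|\le C^{|n|+1}(n!)^\tau(1+|v|)^C$$
for all $v$ and all multi-indices $n$. Functions of order $1$ are analytic, and functions of any order are infinitely differentiable. We say that $G$ is *non-degenerate* if $\rho(|G|\le t)\le t^{1-o(1)}$ as $t\to0$.

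Stripes $G=\prod_k(x_1-t_k)$ with distinct $t_k$, cylinders $G=|x_\parallel|^2-R^2$, and the parity $G=x_1x_2$ are non-degenerate and of order $1$.

**Theorem 2.** *(i) If a task is given by a non-degenerate $G$ of Gevrey order $\tau<(a+1)/2$, then*
$$\boxed{\epsilon(p)=p^{-1/3+o(1)} .}$$
*The same holds for the spherical model $y=\operatorname{sign}(|x|-R)$ with $R>0$.*

*(ii) For every $\tau>(a+1)/2$ there is a periodic function $h$ of Gevrey order $\tau$ such that the non-degenerate task $y=\operatorname{sign}(x_1-h(x_2))$ has $\beta=0$.*

*Note 3:* The first statement of (i) also holds if only the first $d\ge(\log p)^2$ coordinates are kept, uniformly in $d$ (see the end of Appendix A).

**Interpretation:** With $p$ examples the kernel resolves about $\log p$ directions. This corresponds to scales $s$ up to $(\log p)^a$, and to frequencies up to $(\log p)^{(a+1)/2}$ along $x_\parallel$. A power law requires the boundary to be described to polynomial accuracy by these frequencies. A stronger compression of the invariants, that is a larger $a$, enlarges the class of learnable boundaries and leaves the exponent $1/3$ unchanged.

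## 4 Half-spaces along compressed directions

Let $y=\operatorname{sign}\sum_jv_jx_j/\gamma_j$, where $\sum_jv_j^2=1$ and $\sum_{j>k}v_j^2\asymp k^{-2ar}$ for some $r>0$. For small $r$ the label relies on directions of small variance.

**Theorem 3.** *For this task $\epsilon(p)=p^{-\beta+o(1)}$, with*
$$\boxed{\beta=\min\Big(\frac r{1+r},\frac13\Big).}$$

*Note 4:* For a linear kernel on the same data, the replica formula of [4] predicts $ar'/(1+ar')$, where $r'=\min(r,1/2)$. Theorem 3 is that formula with $a$ replaced by $1$. Lemma 7 gives the reason: the eigenvalues of the isotropic kernel decay with exponent $1$ for every $a$.

## 5 Conclusion

For Gaussian data with a power-law spectrum, the exponent $1/3$ anticipated in [1] is exact for Gevrey boundaries of order below $(a+1)/2$, and this order cannot be raised. More generally, Theorem 1 reduces the learning curve of the SVC to a question of approximation.

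Three points are left open. When $\beta_*<\beta_0$, we determine the exponent of $\tilde\epsilon$ but only bound that of $\epsilon$ from below. The critical Gevrey order is not treated. Finally, we do not determine the factors $p^{o(1)}$, which may be visible at practical sample sizes.

## A Notation and Gaussian estimates

Throughout, $p$ is large and $L=\log p$. Constants $c,C>0$ do not depend on $p$. We write $u\lesssim v$ for $u\le p^{o(1)}v$.

We use the standard feature map of the Gaussian kernel [16]. Let $\mathcal I$ be the set of finitely supported multi-indices, and define $\phi_s(x)\in\ell^2(\mathcal I)$ by
$$\phi_s(x)_n=e^{-s|x|^2}\prod_j\frac{(\sqrt{2s}\,x_j)^{n_j}}{\sqrt{n_j!}},\qquad\text{so that}\qquad \langle\phi_s(x),\phi_s(x')\rangle=e^{-s|x-x'|^2}.$$
Then $\phi(x)=(\phi_s(x))_{s>0}$ is a feature map of $K$ in $\mathcal F=L^2(w\,ds;\ell^2(\mathcal I))$. A decision function is $g=\langle\mathbf g,\phi\rangle+b$, and $\|g\|$ is the least such $|\mathbf g|$. We write $\phi^{\le S}$ and $\phi^{>S}$ for the parts of $\phi$ with $s\le S$ and $s>S$. Using $1-e^{-u}\le u^{\min(\theta/4,1)}$,
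$$|\phi(x)|=1,\qquad |\phi(x)-\phi(x')|^2\le\min\big(2,\ C|x-x'|^c\big). \tag{2}$$

If $0\le c_j\le1$, then $\mathbb E\exp(\frac14\sum c_j\zeta_j^2)\le\exp(\frac12\sum c_j)$. Hence
$$\mathbb P\Big(\sum_jc_j\zeta_j^2>2\sum_jc_j+4t\Big)\le e^{-t}. \tag{3}$$
In particular, for every $D$ we have $|x|^2\le C_DL$ with probability at least $1-p^{-D}$.

**Lemma 1.** *Let $x,x'$ be independent with law $\rho$.*

*(a) For every $k>0$, $\mathbb E|Q(x-x')|^{-k}\le C_k$, where $Q$ is the identity or any orthogonal projection onto a hyperplane.*

*(b) For every $D$ there are $C_D,c_D>0$ such that $\mathbb E\,e^{-C_DL^a|x-x'|^2}\le p^{-D}$ and $\mathbb P(|x-x'|^2\le c_DL^{1-a})\le p^{-D}$.*

*Proof.* By interlacing, the covariance of $Qx$ has eigenvalues $\kappa_j\ge c(j+1)^{-a}$. Therefore
$$\mathbb E\,e^{-s|Q(x-x')|^2}=\prod_j(1+4s\kappa_j)^{-1/2}\le Ce^{-cs^{1/a}}.$$
Integrating against $s^{k/2-1}$ gives (a). Taking $s=C_DL^a$ gives the first part of (b). Markov's inequality gives the second, with $c_D=1/C_{D+1}$. ∎

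Suppose that only $d\ge L^2$ coordinates are kept. The displayed bound still holds for $s\le L^{2a}$, which gives (b), and (a) only needs $k+2$ coordinates. Beyond the first $d_\parallel$ coordinates, the proof of Theorem 2(i) uses lower bounds on the variances only through Lemma 1. This justifies Note 3.

## B Decision functions along lines

For a unit vector $e$ and $z\perp e$, let $\operatorname{Lip}_g(z)$ be the Lipschitz constant of $t\mapsto g(z+te)$.

**Lemma 2.** *For every probability measure $\mu$ on $e^\perp$,*
$$\int\operatorname{Lip}_g\,d\mu\le\|g\|\Big(\iint|z-z'|^{-2}\,d\mu(z)\,d\mu(z')\Big)^{1/2}.$$

*Proof.* By continuity and monotone convergence, we may restrict the difference quotients to finitely many pairs $t\ne t'$. For each $z$, choose measurably the best pair and sign, and set
$$\Phi(z)=\pm\frac{\phi(z+te)-\phi(z+t'e)}{t-t'}.$$
The integral equals $\langle\mathbf g,\int\Phi\,d\mu\rangle$. Up to sign, $\langle\Phi(z),\Phi(z')\rangle$ is an average of $\partial_t\partial_{t'}K(z+te,z'+t'e)$. Since $|\partial_u^2e^{-su^2}|\le2s$, this derivative is at most $\int2se^{-s|z-z'|^2}w\,ds\le|z-z'|^{-2}$ in absolute value. Apply the Cauchy–Schwarz inequality. ∎

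**Lemma 3.** *For each task there are a coordinate direction $e$ and constants $R,c,C$ with the following property. Write $x=z+te$. If $\rho(yg<1/2)\le c$, then for all $z$ in a set $Z$ of probability at least $c$, the function $t\mapsto g(z+te)$ is $C\|g\|$-Lipschitz and has a zero $t_0(z)\in[-R,R]$. Consequently*
$$c\,p^{-1/3}\le\mathcal E_0(p)\le4\,\mathcal E(p)\le4. \tag{4}$$

*Proof.* Since $y$ is not constant, the Efron–Stein inequality gives a coordinate with $\mathbb E\operatorname{Var}(y\mid z)>0$. So there are $R$, $c_0>0$ and a set of $z$ of probability at least $c_0$, on which each label has conditional probability at least $c_0$ within $|t|\le R$.

Suppose that $\rho(yg<1/2)\le c_0^2/4$. Discard the $z$ for which $\{yg<1/2\}$ has conditional probability at least $c_0$. Discard also those with $\operatorname{Lip}_g(z)>C\|g\|$. By Markov's inequality and Lemmas 1 and 2, each step removes probability at most $c_0/4$. On the remaining lines $g$ takes both signs in $[-R,R]$. Let $t_0(z)$ be its smallest zero there.

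Such a $g$ has $\|g\|\ge1/\sqrt2$ by (2), and $|g|<1$ within distance $c/\|g\|$ of $t_0(z)$. Thus every $g$ satisfies $\rho(yg<1)\ge c\min(1,1/\|g\|)$, which gives the first inequality of (4). The second follows by replacing $g$ with $2g$, and the third by taking $g=0$. ∎

## C The upper bound

Let $f$ be trained on $x^1,\dots,x^p$. Let $f^+$ be trained on these points and a further point $x^{p+1}$. From now on, $\alpha_i$ denotes the dual variables of $f^+$. Let $f^{(i)}$ be the solution with point $i$ removed, so that $f^{(p+1)}=f$. Put
$$B^2=p\,\mathcal E(p),\qquad\text{so that}\qquad cp^{2/3}\le B^2\le p .$$
Part (a) below is a form of the classical leave-one-out bound [5]. Bounding a Gram matrix through its Gaussian components, as in (b), goes back to [17].

**Lemma 4.** *(a) $(1-y_if^{(i)}(x^i))_+\le2\alpha_i$ and $\|f^+-f^{(i)}\|^2\le2\alpha_i^2$.*

*(b) $\mathbb E\sum_i\alpha_i^2\lesssim\mathbb E\sum_i\alpha_i=\mathbb E\|f^+\|^2\lesssim B^2$.*

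*Proof.* (a) Let $u=f^+-f^{(i)}$ and $v=(1-y_if^{(i)}(x^i))_+$. By (1),
$$\langle\mathbf f^+,\mathbf u\rangle=\sum_j\alpha_j\big(1-y_jf^{(i)}(x^j)\big)\le\alpha_iv .$$
The same computation for $f^{(i)}$ gives $\langle\mathbf f^{(i)},\mathbf u\rangle\ge0$. Hence $\|u\|^2\le\alpha_iv$.

If $v>0$, some $j\ne i$ has $y_j=-y_i$ and $y_jf^{(i)}(x^j)=1$. This follows from (1) when the remaining points carry both labels, and from our convention otherwise. Then $y_iu(x^j)\le0$ and $y_iu(x^i)\ge v$, so $v^2\le2\|u\|^2$ by (2). Both claims follow.

(b) The identity follows from (1). Let $\ell$ be the least distance between sample points, and let $1/\Lambda$ be the least eigenvalue of the Gram matrix. For $s\ge\log(2p)/\ell^2$, the matrix $(e^{-s|x^i-x^j|^2})$ is at least $I/2$ by diagonal dominance. Integrating over these $s$ gives $\Lambda\le C(1+L/\ell^2)^{\theta/2}$. By Lemma 1(a), $\mathbb E\,\ell^{-k}\le(C_{kn}p^2)^{1/n}$ for every $n$. So each moment of $\Lambda$ is $p^{o(1)}$.

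Add to any $g$ the minimum-norm interpolant of the values $y_i(1-y_ig(x^i))_+$. The sum is feasible, so
$$\|f^+\|^2\le2\|g\|^2+2\Lambda\sum_i\big(1-y_ig(x^i)\big)_+^2 .$$
Also $\sum_i\alpha_i^2\le\Lambda\|f^+\|^2$ and $\|f^+\|^2\le\Lambda(p+1)$. For each fixed $\eta>0$, the event $\Lambda>p^\eta$ therefore contributes $o(1)$ to the expectations in (b), whereas $\mathbb E\|f^+\|^2\ge c$. On its complement, take expectations and optimize over $g$. ∎

Since $|f|=1$ at some sample point, $\sup|f|\le1+2\|f\|$. Hence $\bar f=\mathbb Ef$ is a deterministic decision function. By Lemma 4, exchangeability and Jensen's inequality,
$$\epsilon\le\tilde\epsilon\le\mathbb E\int(1-yf)_+^2\,d\rho\lesssim\frac{\mathbb E\|f^+\|^2}p\lesssim\mathcal E(p), \tag{5}$$
$$\|\bar f\|^2\le\mathbb E\|f\|^2\le\mathbb E\|f^+\|^2\lesssim B^2,\qquad \mathbb E[\alpha_i\mid x^i]\ge\tfrac12\big(1-y_i\bar f(x^i)\big). \tag{6}$$
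Testing $\mathcal E$ with $\bar f$ gives $\mathcal E(p)\lesssim\mathbb E\|f^+\|^2/p$. This proves Note 1.

## D The spectrum of the kernel on small sets

**Lemma 5 (coarse scales have low rank).** *For every $\eta>0$ there are $c_0,c>0$, and subspaces $V_0\subset\ell^2(\mathcal I)$ and $V_1\subset\mathcal F$ of dimension at most $p^\eta$, such that the following holds. With $s_0=c_0L^a$, and outside a set of $\rho$-measure $p^{-21}$,*
$$\sup_{s\le s_0}\operatorname{dist}(\phi_s(x),V_0)\le p^{-c},\qquad \operatorname{dist}(\phi^{\le s_0}(x),V_1)\le p^{-c}.$$

*Proof.* Let $J=\eta_1L$, with $\eta_1\le1$ to be chosen. Put $a'=(a-1)/2$ and $q_j=\min\{(j/J)^a,(j/J)^{a'}\}$. Let $V_0$ be spanned by the basis vectors $n\in\mathcal I$ with $\prod_j(1+q_j)^{n_j}\le e^J$. For a fixed integer $k>1/a'$,
$$\dim V_0\le e^{kJ}\prod_j\big(1-(1+q_j)^{-k}\big)^{-1}\le e^{kJ}\prod_j(1+q_j^{-k})\le e^{CJ},$$
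where the last step compares a sum with an integral. Choose $\eta_1$ so that $\dim V_0\le p^{\eta/3}$.

The squared coordinates of $\phi_s(x)$ form the law of independent Poisson variables with means $2sx_j^2$. Markov's inequality gives
$$\operatorname{dist}(\phi_s(x),V_0)^2\le\exp\Big(-J+2s\sum_jq_jx_j^2\Big).$$
We have $q_jx_j^2\le CJ^{-a}\min\{1,(J/j)^{(a+1)/2}\}\,\zeta_j^2$, and these minima sum to at most $CJ$. By (3), outside a set of measure $p^{-21}$, both $\sum_jq_jx_j^2\le CJ^{-a}L$ and $|x|^2\le CL$. If $c_0$ is small, the squared distance is then at most $e^{-J/2}$ for all $s\le s_0$.

Finally, $|\phi_s(x)-\phi_{s'}(x)|^2=2-2e^{-(\sqrt s-\sqrt{s'})^2|x|^2}\le2|x|^2|s-s'|$. So we may take for $V_1$ the $V_0$-valued step functions on $[0,s_0]$ with mesh $p^{-\eta/3}$. ∎

**Lemma 6 (the other modes are delocalized).** *There are $c_1\in(0,1)$ and a subspace $V_1\subset\mathcal F$ of dimension at most $p^{1/4}$ such that every $\mathbf v\perp V_1$ with $|\mathbf v|\le1$ satisfies*
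$$\rho\big(|\langle\mathbf v,\phi\rangle|>p^{-c_1}\big)\le p^{-20}.$$

*Proof.* Apply Lemma 5 with $\eta=1/4$. It bounds $|\langle\mathbf v,\phi^{\le s_0}\rangle|$ by $p^{-c}$ outside a set of measure $p^{-21}$. Suppose that $A=\{\langle\mathbf v,\phi^{>s_0}\rangle>t\}$ has measure at least $p^{-21}$, where $t>0$. By Lemma 1(b) with $D=43$,
$$t^2\le\big|\mathbb E[\phi^{>s_0}(x)\mid A]\big|^2\le\mathbb E\big[e^{-s_0|x-x'|^2}\mid x,x'\in A\big]\le p^{-c_0c_{43}}+p^{-1}.$$
The same holds for $-\mathbf v$, and the lemma follows. ∎

**Lemma 7 (the spectrum has no gap).** *Let $\mu\le p^2\rho$ be a probability measure, and let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $K$ on $L^2(\mu)$. Then $\lambda_M\gtrsim1/M$, uniformly in $\mu$ and in $p^{1/2}\le M\le p^3$.*

*Proof.* For $n\ge1$ let $K_n=\int_n^{n+1}e^{-s|x-x'|^2}ds$. This kernel has trace one on $L^2(\mu)$. Let $t_n(M)$ be the sum of its eigenvalues beyond rank $M$. Equivalently, $t_n(M)$ is the least mean squared distance from its feature vector to a subspace of dimension at most $M$.

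Fix $\eta<1/2$ and let $M'=\lfloor p^\eta\rfloor$. Since $K_{n+1}=K_n\,e^{-|x-x'|^2}$, a feature map of $K_{n+1}$ is the tensor product of that of $K_n$ with $\phi_1$. For unit vectors,
$$\operatorname{dist}(u\otimes u',V\otimes V')^2\le\operatorname{dist}(u,V)^2+\operatorname{dist}(u',V')^2 .$$
Taking for $V'$ the space $V_0$ of Lemma 5 gives
$$t_{n+1}(MM')\le t_n(M)+p^{-c}. \tag{7}$$

Lemma 5 also gives $t_1(M)\le Cp^{-c}$, because $w$ is bounded below on $[1,2]$. At $S=\lceil C_{14}L^a\rceil$, Lemma 1(b) gives
$$\lambda_1(K_S)^2\le\iint K_S^2\,d\mu\,d\mu\le p^4p^{-14},$$
so $t_S(M)\ge1-p^{-2}$. Hence some $n<S$ has $t_{n+1}(M)-t_n(M)\ge1/(2S)$. By (7),
$$MM'\,\lambda_M(K_{n+1})\ge t_{n+1}(M)-t_{n+1}(MM')\ge\frac1{4S}.$$
As operators, $K\ge(\min_{[1,S+1]}w)\,K_{n+1}\ge L^{-C}K_{n+1}$. Thus $\lambda_M\ge p^{-\eta}L^{-C}/M$, and $\eta$ is arbitrary. ∎

## E Fluctuations of the decision function

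The next proposition shows that training points with a small mean margin force $f$ to be large at nearby test points. The map $\pi$ allows the test points to be slightly displaced.

**Proposition 8.** *There is $\eta_0>0$ with the following property. Let $p^{-\eta_0}\le\kappa\le1$. Let $A$ be a deterministic set with $\rho(A)\ge\kappa\,\mathcal E(p)$, on which $y\bar f\le1/2$. Let $\pi:A\to\ell^2$ be measurable with $|\pi(x)-x|\le p^{-1/4}$, and suppose that the law $\mu$ of $\pi(x)$ given $x\in A$ satisfies $\mu\le p\rho$. Then*
$$\mathbb E\int|f|\,d\mu\gtrsim\kappa .$$

**Proof.**

*(i) Set-up.* By (2), $|\phi(\pi(x))-\phi(x)|\le p^{-c_2}$ for some $c_2>0$. Let $\eta_0=\frac14\min(c_1,c_2,\frac13)$.

Replace $A$ by the larger of its two parts of constant label. By symmetry we may assume that this label is $+1$. The new $\mu$ is at most twice the old one, so it suffices to prove the claim for it, and $\mu\le p^2\rho$. Fix $0<\eta<\eta_0$ and put
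$$N=p\,\rho(A)\ge\kappa B^2/2,\qquad M=\lceil Np^{2\eta}\kappa^{-2}\rceil .$$
Then $p^{1/2}\le N\le M\le p^2$ and $\sqrt{N/M}\ge p^{-c_1}$.

Let $\bar\phi$ and $\Sigma$ be the mean and covariance of $\phi$ under $\mu$. The operator $\Sigma+\bar\phi\otimes\bar\phi$ has trace one, and has the same nonzero eigenvalues as $K$ on $L^2(\mu)$. By interlacing and Lemma 7, the eigenvalues of $\Sigma$ of ranks $M+1,\dots,3M$ lie in $[p^{-o(1)}/M,\,1/M]$.

Let $W$ be the span of the corresponding eigenvectors. Let $\Pi$ be the projection onto $W\cap V_1^\perp$, with $V_1$ from Lemma 6. Its rank is at least $M$, so $\operatorname{tr}(\Pi\Sigma)\gtrsim1$. Define
$$U=\sum_{i\le p}U_i,\qquad U_i=\mathbf 1_A(x^i)\,\Pi\big(\phi(\pi(x^i))-\bar\phi\big),\qquad U_{p+1}=0 .$$
The $U_i$ are independent and centred, $|U_i|\le2$, and $\mathbb E|U|^2\le N$. We will estimate $\mathbb E\langle\mathbf f,U\rangle$ in two ways.

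*(ii) Fixed projections of $U$ are small.* Let $|\mathbf v|\le1$ be deterministic. The variables $\langle\mathbf v,U_i\rangle$ have total variance $N\langle\Pi\mathbf v,\Sigma\Pi\mathbf v\rangle\le N/M$. By Lemma 6, $|\langle\Pi\mathbf v,\phi\rangle|\le p^{-c_1}$ outside a set of $\mu$-measure $p^{-18}$. Hence $|\langle\Pi\mathbf v,\bar\phi\rangle|\le2p^{-c_1}$, and each variable is at most $3p^{-c_1}$ in absolute value except with probability $p^{-18}$.

Truncating at that level changes the mean of the sum by at most $2p^{-17}$. Bernstein's inequality gives
$$\mathbb P\Big(|\langle\mathbf v,U\rangle|>L^2\sqrt{N/M}\Big)\le2p^{-17}. \tag{8}$$
The same bound holds with one term of $U$ omitted.

*(iii) The solution is correlated with $U$.* By (1), $\mathbf f^+=\sum_i\alpha_iy_i(\phi(x^i)-\bar\phi)$. Hence
$$\langle\mathbf f^+,U\rangle=\sum_i\alpha_i\langle\phi(x^i)-\bar\phi,\,U_i\rangle+\sum_i\alpha_iy_i\langle\phi(x^i)-\bar\phi,\,U-U_i\rangle .$$
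The first sum is at least $\sum_i\alpha_i|U_i|^2-2p^{-c_2}\sum_i\alpha_i$. By (6), $\mathbb E[\alpha_i\mid x^i]\ge1/4$ on $A$. Therefore
$$\mathbb E\sum_i\alpha_i|U_i|^2\ge\tfrac14N\operatorname{tr}(\Pi\Sigma)\gtrsim N,\qquad\text{while}\qquad p^{-c_2}\,\mathbb E\sum_i\alpha_i\lesssim p^{\eta_0-c_2}N .$$

For the second sum, apply (8) conditionally on each $x^i$. Outside an event of probability $4p^{-16}$, the sum is at most $2L^2\sqrt{N/M}\sum_i\alpha_i$ in absolute value. It is always at most $4p\sum_i\alpha_i$, and $\mathbb E(\sum_i\alpha_i)^2\lesssim p^2$ by Lemma 4. So the exceptional event contributes $o(1)$, and the expected absolute value is $\lesssim B^2\kappa p^{-\eta}\le2Np^{-\eta}$.

Finally, Lemma 4 gives $\mathbb E|\langle\mathbf f^+-\mathbf f,U\rangle|\le(2N\,\mathbb E\alpha_{p+1}^2)^{1/2}\lesssim\sqrt N$. Every error term is smaller than $N$ by a fixed power of $p$, so
$$\mathbb E\langle\mathbf f,U\rangle\gtrsim N. \tag{9}$$

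*(iv) The correlation is visible on test points.* Let $\Sigma_W^{-1}$ be the inverse of $\Sigma$ on $W$, extended by zero. Its norm is $\lesssim M$. Put
$$u(x)=\big\langle\Sigma_W^{-1}(\phi(x)-\bar\phi),\,U\big\rangle .$$
Then $\int u\,d\mu=0$, and $\int fu\,d\mu=\langle\mathbf f,U\rangle$ because $U\in W$.

For each fixed $x$, (8) gives $|u(x)|\lesssim\sqrt{NM}$ except with probability $2p^{-17}$. Always $|u|\lesssim p^3$, and $\mathbb E\sup f^2\lesssim p$. The exceptional event again contributes $o(1)$, so
$$\mathbb E\langle\mathbf f,U\rangle\lesssim\sqrt{NM}\;\mathbb E\int|f|\,d\mu+1 .$$
Together with (9), this yields $\mathbb E\int|f|\,d\mu\gtrsim\kappa p^{-\eta}$. Since $\eta$ is arbitrary, the proposition follows. ∎

## F Proof of Theorem 1

By (4) and (5), $\beta\ge\tilde\beta\ge\beta_*$ and $\beta_*\le\beta_0\le1/3$. It remains to bound the errors from below. Throughout, $\eta>0$ is a small fixed number, which tends to zero at the end.

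*(i) From fluctuations to mistakes.* Suppose that a deterministic probability measure $\mu\le H\rho$ satisfies
$$y\bar f\le\delta\quad\mu\text{-a.e.},\qquad \mathbb E\int|f|\,d\mu\ge3\delta .$$
Since $2(yf)_-=|f|-yf$, we obtain $\mathbb E\int(yf)_-\,d\mu\ge\delta$, and so $\mathbb E\int(yf)_-\,d\rho\ge\delta/H$. The Cauchy–Schwarz inequality and (5) give
$$\epsilon(p)\gtrsim\frac{\delta^2}{H^2\,\mathcal E(p)} . \tag{10}$$

*(ii) The case $\beta_*=1/3$.* Here $\mathcal E(p)\lesssim p^{-1/3}$ and $\|\bar f\|\lesssim p^{1/3}$. By (5) and Jensen's inequality, $\rho(y\bar f<1/2)\to0$. So Lemma 3 applies to $\bar f$. Put $\Delta=p^{-1/3-\eta}$, $\delta=p^{-2\eta}$, and
$$A=\{z+te:\ z\in Z,\ |t-t_0(z)|\le\Delta\},\qquad \pi(z+te)=z+\big(t_0(z)+\delta(t-t_0(z))\big)e .$$
Then $|\bar f|\le1/2$ on $A$, and $|\bar f|\le\delta$ on $\pi(A)$. The density of $t$ is bounded above and below on $[-R-1,R+1]$. Hence $\rho(A)\asymp\Delta$, and $\mu\le H\rho$ with $H=C/(\delta\Delta)$.

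Proposition 8 with $\kappa=p^{-3\eta/2}$ gives $\mathbb E\int|f|\,d\mu\ge3\delta$. Then (10) gives $\epsilon(p)\gtrsim p^{-1/3-10\eta}$ for all large $p$. This proves all the claims in this case.

*(iii) The case $\beta_0=\beta_*<1/3$.* Take $q\to\infty$ along a sequence on which $\mathcal E_0(q)=q^{-\beta_*+o(1)}$. Let $p=\lfloor q^{1/(1+3\eta)}\rfloor$, $\delta=p^{-\eta}$ and $A=\{y\bar f<\delta\}$. Testing $\mathcal E_0(q)$ with $\bar f/\delta$ and using (6),
$$p^{-\beta_*}\delta^{3\beta_*}\lesssim\mathcal E_0(q)\le\frac{\|\bar f\|^2}{\delta^2q}+\rho(A)\lesssim p^{-\beta_*}\delta+\rho(A).$$
Since $3\beta_*<1$, the first term on the right is negligible. Therefore
$$\rho(A)\gtrsim p^{-\beta_*}\delta^{3\beta_*}. \tag{11}$$

Apply Proposition 8 with $\pi$ the identity and $\kappa=\delta^{(1+3\beta_*)/2}$. This $\kappa$ exceeds $\delta$ by a fixed power of $p$, so $\mathbb E\int|f|\,d\mu\ge3\delta$. Now (10) with $H=1/\rho(A)$ gives
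$$\epsilon(p)\gtrsim p^{-\beta_*-4\eta}. \tag{12}$$
Thus $\beta=\beta_*$. If $\mathcal E_0(q)=q^{-\beta_*+o(1)}$ along all integers, then (12) holds for all large $p$.

*(iv) The weighted error when $\beta_*<1/3$.* Repeat step (iii) with $\mathcal E$ in place of $\mathcal E_0$. By Jensen's inequality,
$$p^{-\beta_*}\delta^{3\beta_*}\lesssim\int(1-y\bar f/\delta)_+^2\,d\rho\le2\rho(A)+2\delta^{-2}\,\tilde\epsilon(p).$$
Along a subsequence, either $\tilde\epsilon(p)\gtrsim p^{-\beta_*-3\eta}$, or (11) holds and with it (12). Since $\tilde\epsilon\ge\epsilon$, we obtain $\tilde\beta=\beta_*$. ∎

## G Proof of Theorem 2

For part (i) it suffices, by (4) and Theorem 1, to show that $\mathcal E(p)\lesssim p^{-1/3}$.

*Gevrey boundaries.* We may assume that $1<\tau<(a+1)/2$. For a small $\eta>0$ put
$$J=\lfloor L^{1-\eta}\rfloor,\qquad S=L^{a-(a+1)\eta},\qquad \Omega=\sqrt{SL^{1-\eta}} .$$
Choose $\eta$ so that $\Omega^{1/\tau}\ge L^{1+c}$ and $S\ge1$.

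Let $\chi$ be a compactly supported function of Gevrey order $\tau$, equal to one on the unit ball. Integrating by parts about $c|k|^{1/\tau}$ times bounds the Fourier transform of $G\,\chi(\cdot/L)$ by $L^Ce^{-c|k|^{1/\tau}}$. Let $G_1$ be obtained from this function by removing the frequencies $|k|>\Omega$. Then $|G_1-G|\le1/p$ on the ball of radius $L$.

For the kernel $e^{-s|v-v'|^2}$ on $\mathbb R^m$, the squared norm of a function $\psi$ is
$$(2\pi)^{-m}(s/\pi)^{m/2}\int|\hat\psi(k)|^2e^{|k|^2/4s}\,dk .$$
For $s\in[S,S+1]$, this is at most $L^Ce^{\Omega^2/4S}=p^{o(1)}$ for $G_1$. It is at most $\sqrt{sL}$ for the function $e^{-v^2/L}$ of one variable. The function $e^{-s\sum_{j>J}x_j^2}$ has norm one in the remaining variables. Norms multiply under tensor products, and $(sL)^J=p^{o(1)}$. Since $w\ge L^{-C}$ on $[S,S+1]$, it follows that $\|g\|\lesssim1$ for
$$g(x)=G_1(x_\parallel)\,\Theta(x),\qquad \Theta(x)=\int_S^{S+1}\exp\Big(-\frac1L\sum_{d_\parallel<j\le J}x_j^2-s\sum_{j>J}x_j^2\Big)\,ds\le1 .$$

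By (3), outside a set of measure $p^{-2}$ we have $|x|^2\le CL$ and $\sum_{j>J}x_j^2\le CJ^{-a}L$. On this event, $\Theta\ge\Theta_0:=e^{-CL^{1-\eta}}$ and $|G_1-G|\le1/p$.

Let $\tilde g=2p^{1/3}g/\Theta_0$, so that $\|\tilde g\|\lesssim p^{1/3}$. On the event above, $y\tilde g\ge1$ where $|G|\ge p^{-1/3}$, and $|\tilde g|\le4/\Theta_0$ elsewhere. Off the event, $|\tilde g|\le\|\tilde g\|$. Non-degeneracy now gives $\mathcal E(p)\lesssim p^{-1/3}$.

*The sphere.* Let $q=|x|^2-R^2$, and choose $s_1>0$ with $\mathbb Ee^{2s_1|x|^2}<\infty$. The function
$$g=\int_{s_1}^{2s_1}\big(e^{-sq}-e^{-2sq}\big)\,ds$$
has finite norm, because $w$ is bounded below on $[s_1,4s_1]$. It satisfies $yg\ge c\min(|q|,1)\,e^{-2s_1|x|^2}$. Since $q$ has a bounded density, Markov's inequality gives $\rho(yg\le t)\le Ct$. Testing with $p^{1/3}g$ gives $\mathcal E(p)\le Cp^{-1/3}$.

*A boundary with $\beta=0$.* Let $\omega_1=1$, $\omega_{k+1}=2^{\omega_k}$ and $\delta_k=\exp(-\omega_k^{1/\tau})$. The function
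$$h(v)=\sum_k\delta_k\cos(\omega_kv)$$
is Gevrey of order $\tau$. Fix $(a+1)/2<\tau'<\tau$ and take $p=\lceil\exp(\omega_k^{1/\tau'})\rceil$, so that $\delta_k=p^{-o(1)}$. We show that every $g$ with $\|g\|^2\le p$ has $\rho(yg<1)\ge c\delta_k$. This gives $\beta_0=0$, and then $\beta=0$ by Theorem 1.

We may assume $|b|\le\sqrt p$, since otherwise $g$ has constant sign. Split $g=g_1+g_2$ at the scale $S=C_3L^a$, where $g_2=\langle\mathbf g,\phi^{>S}\rangle$. By Lemma 1(b),
$$\int|g_2|\,d\rho\le\|g\|\,\big(\mathbb Ee^{-S|x-x'|^2}\big)^{1/2}\le1/p .$$
It therefore suffices to prove that $\rho(yg_1<1/2)\ge c\delta_k$.

The map $\phi_s$ extends to an entire function of $(x_1,x_2)$, with norm $e^{2s|\operatorname{Im}x|^2}$. Let $\ell=L^{(1-a)/2}$, and let $h_k$ be the sum of the terms of $h$ with index less than $k$. Since $\omega_{k-1}\ell\to0$, the derivative $h_k'$ is bounded on the strip $|\operatorname{Im}v|\le2\ell$, uniformly in $k$. Fix $x_3,x_4,\dots$ and $|u|\le\delta_k/4$. Because $S\ell^2=C_3L$, the function
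$$\psi(v)=g_1\big(h_k(v)+u,\ v,\ x_3,\dots\big)$$
is bounded by $p^C$ on that strip.

Let $I$ be a real interval of length $\ell$. If $|\psi|<1/2$ throughout $I$, then $y\psi<1/2$ there. Otherwise, apply Jensen's formula on a disc of radius $2\ell$ centred at a point of $I$ where $|\psi|\ge1/2$. It shows that $\psi$ has at most $CL$ zeros in $I$.

The terms of $h$ with index above $k$ sum to less than $\delta_k/4$. So along the curve the label is $-1$ where $\cos\omega_kv\ge1/2$, and $+1$ where $\cos\omega_kv\le-1/2$. In each period free of zeros, $\psi$ has the wrong sign on at least a third of the period. The number of periods in $I$ is of order $\omega_k\ell\asymp L^{\tau'+(1-a)/2}$, which is much larger than $L$.

In both cases $y\psi<1/2$ on at least a quarter of $I$. Integrating over $v\in[0,1]$, over $u$ and over the other coordinates gives $\rho(yg_1<1/2)\ge c\delta_k$. ∎

## H Proof of Theorem 3

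Write $F=\sum_jv_j\zeta_j$, $F_k=\sum_{j\le k}v_jx_j/\gamma_j$ and $T_k^2=\sum_{j>k}v_j^2$. Let $r'=\min(r,1/2)$ and $\Delta=p^{-r'/(1+r')}$. By (4) and Theorem 1, it suffices to prove that $\mathcal E(p)\lesssim\Delta\lesssim\mathcal E_0(p)$.

*Upper bound.* Take $k=\lceil\Delta^{-1/(ar')}\rceil$, so that $T_k\le C\Delta$. Summing over dyadic blocks gives $\sum_{j\le k}v_j^2/\gamma_j^2\lesssim\Delta^{2-1/r'}$. For a fixed $\eta\in(0,1)$ let
$$g=\Delta^{-1}F_k(x)\int_\eta^{2\eta}e^{-s|x|^2}\,ds .$$
This function only uses the coordinates of $\phi_s$ of degree one, and $\|g\|^2\lesssim\Delta^{-1/r'}=p\Delta$.

Outside a set of measure $p^{-2}$ we have $|x|^2\le CL$ and $|F-F_k|\le L\Delta$. There $yg\ge-L$, and $yg\ge1$ unless $|F|\le p^{C\eta}\Delta$, with $C$ independent of $\eta$. On the exceptional set, $|g|\le\|g\|$. Since $F$ is standard Gaussian, $\mathcal E(p)\lesssim p^{C\eta}\Delta$. Let $\eta\to0$.

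*Lower bound.* For $r\ge1/2$, use (4). Let $r<1/2$, take any $g$, and put $\varepsilon=\max(\rho(yg<1),1/p)$. We may assume that $\varepsilon$ is below a small constant. Choose $k$ with $C'\varepsilon\le T_k\le C''\varepsilon$, where $C'$ is a large constant.

Let $t=(F-F_k)/T_k$, and let $u$ be the vector with coordinates $u_j=\gamma_jv_j\mathbf 1_{j>k}/T_k$. Then $t$ is standard Gaussian and independent of $x-tu$. Moreover $|u|\le Ck^{-a/2}$, and $y=\operatorname{sign}(F_k+T_kt)$.

The lines of direction $u$ on which $|F_k|\le T_k$ have probability at least $cT_k$. On them, $y=1$ for $1<t<2$ and $y=-1$ for $-2<t<-1$. Each of these intervals has probability above $1/10$.

The lines on which $\{yg<1\}$ has conditional probability at least $1/10$ have total probability at most $10\varepsilon$. For $C'$ large, there remains a set $Z$ of lines, of probability at least $\varepsilon\ge1/p$, on which $\operatorname{Lip}_g\ge1/(2|u|)$.

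Apply Lemma 2 to the law $\mu$ of the projection of $x$ onto $u^\perp$, conditioned on $Z$. By Jensen's inequality and Lemma 1(a), $\iint|z-z'|^{-2}\,d\mu\,d\mu\le(p^2C_{2n})^{1/n}$ for every $n$. Hence
$$\|g\|^2\gtrsim k^a\asymp\varepsilon^{-1/r}.$$
Thus $\mathcal E_0(p)+1/p\gtrsim\min_\varepsilon\big(\varepsilon^{-1/r}/p+\varepsilon\big)\ge\Delta$, which completes the proof. ∎
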